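# Complementary Pivoting and Hereditary Solvability of Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## 1. FORMULATION

The *linear complementarity problem* $(q,M)$, with $M$ a real matrix of order $p$, asks for vectors $w$ and $z$ such that¹

$$w=q+Mz,\qquad w\geqslant0,\quad z\geqslant0,\tag{1}$$

$$zw=0.\tag{2}$$

It is *feasible* if (1) has a solution. One calls $M$ a *$Q$-matrix* if the problem is solvable for every $q$, and a *$Q_0$-matrix* if it is solvable whenever it is feasible. Lemke's method [12] *processes* $M$ if it finds a solution for every feasible $q$ and every positive covering vector.

Cottle and Dantzig [3] treat three classes that the method processes: the copositive-plus matrices, the matrices with positive principal minors, and the matrices now called strictly semimonotone. These classes share three properties.

(i) Their members are *semimonotone*: no nonzero $z\geqslant0$ has $Mz$ negative throughout the support of $z$.

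(ii) They are closed under taking principal submatrices.

(iii) They are closed under adding a nonnegative diagonal matrix.

How much of existence theory can complementary pivoting reach? In Section 2 we prove that, within (i)–(iii), it reaches all of it. *Every class of $Q_0$-matrices with properties* (i)–(iii) *is processed by Lemke's method.* There is a largest such class, and we describe it by one sign condition.

A matrix is *completely $Q_0$* if all its principal submatrices are $Q_0$-matrices. Cottle [2] identified the completely $Q$ matrices with the strictly semimonotone ones and left the corresponding problem for $Q_0$. Earlier results concern orders below four [7], nonnegative and symmetric semimonotone matrices [13], and fully copositive matrices [14]. We answer the problem in two directions.

* A copositive matrix ($zMz\geqslant0$ for $z\geqslant0$), symmetric or not, is completely $Q_0$ if and only if it satisfies our sign condition. Thus this condition is the weakest hereditary substitute for the "plus" in copositive-plus.
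* For arbitrary rational matrices, recognition of the completely $Q_0$ property is $\Pi_2^p$-complete (Section 3). Unless $\mathrm{NP}=\mathrm{coNP}$, the property has no characterization by short, efficiently verifiable obstructions.

Section 3 also shows what is lost without heredity: deciding whether a copositive matrix is merely $Q_0$ is $\Pi_2^p$-hard.

Our results do not bound the number of pivots. The characterization does not cover classes that contain matrices which are not semimonotone, such as the $Z$-matrices.

¹ Transposes of vectors are omitted. Subscript sets select subvectors and submatrices. We write $e$ for a vector of ones, $e^k$ for a unit vector, $|u|=\sum_i|u_i|$, and $t^+=\max(t,0)$.

## 2. LEMKE'S METHOD AND HEREDITARY EXISTENCE

A pair $(I,J)$ of disjoint index sets will be called an *obstruction* for $M$ if both of the following systems are solvable:

$$0\neq z\geqslant0,\qquad z=0\text{ outside }I,\qquad (Mz)_I\leqslant0,\qquad (Mz)_J\geqslant0;\tag{3}$$

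$$x_I\leqslant0,\qquad x_J\geqslant0,\qquad x=0\text{ outside }I\cup J,\qquad (Mx)_I>0.\tag{4}$$

The set $J$ may be empty. A matrix having no obstruction is *unobstructed*. By the theorem of the alternative, this means that whenever (3) is solvable, there is a vector $y$ indexed by $I$ with

$$0\neq y\geqslant0,\qquad yM_{II}\geqslant0,\qquad yM_{IJ}\leqslant0.\tag{5}$$

For strictly semimonotone matrices, and hence for matrices with positive principal minors, (3) is never solvable. For copositive-plus matrices, (3) gives $zMz=0$ and so $zM=-Mz$. Then $y=z_I$ satisfies (5).

*Example 1.* The matrix

$$M=\begin{pmatrix}0&0&1&1\\0&0&1&2\\-1&-1&1&2\\-1&-1&2&1\end{pmatrix}$$

has $zMz=z_3^2+z_4^2+4z_3z_4+z_2z_4$. It is neither copositive-plus nor strictly semimonotone, and it has a negative principal minor. A solution of (3) must have $z_3=z_4=0$, which forces $J\subseteq\{1,2\}$. Again $y=z_I$ satisfies (5), so $M$ is unobstructed.

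*Rays produce obstructions*

Lemke's method follows nonnegative solutions of $w=q+dz_0+Mz$, $zw=0$, where $d>0$. We assume that ties are resolved lexicographically. By [3, Section 2], the method either solves (1), (2) or ends on a ray of such solutions,

$$(w^*;z_0^*,z^*)+\lambda(w^h;z_0^h,z^h),\qquad\lambda\geqslant0,$$

with $z_0^*>0$ and $z^h\neq0$. The case $d=e$ considered there gives the general case by scaling rows.

THEOREM 1. *Lemke's method processes every unobstructed matrix.*

*Proof.* Suppose the method ends on a ray although $(\bar w;\bar z)$ satisfies (1). Let $K=\{i:w_i^*=w_i^h=0\}$. Both $z^*$ and $z^h$ vanish outside $K$.

If $z_0^h>0$, then $(Mz^h)_K<0$. Taking $z=z^h$ and $x=-z^h$ shows that $(K,\varnothing)$ is an obstruction.

If $z_0^h=0$, then $Mz^h\geqslant0$ and $(Mz^h)_K=0$. Put $x=\bar z-z^*-\lambda z^h$, with $\lambda$ so large that $x$ is negative on the support of $z^h$. Then

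$$(Mx)_K=\bar w_K+d_Kz_0^*>0,$$

and $I=\{i:x_i<0\}$ is contained in $K$. So $I$ and its complement form an obstruction. ∎

This argument follows the pattern of [3, 12] and of the later sufficient conditions of Eaves [6], Garcia [8], and Doverspike [5]. Our main concern is the converse. Its closest precedent is the theorem of Aganagić and Cottle [1] that Lemke's method solves the feasible problems for $Q_0$-matrices with nonnegative principal minors. We make no assumption on minors.

*Minimal obstructions*

LEMMA 1. *Let $(I,J)$ be an obstruction with as few indices as possible, and suppose $J\neq\varnothing$. Delete the rows and columns outside $I\cup J$. Then*

(a) *every $x$ with $x_J\geqslant0$ and $(Mx)_I>0$ has $x_J>0$;*

(b) *there is no $v\geqslant0$ with $v_J=0$, $(Mv)_I\geqslant0$, and $0\neq(Mv)_J\leqslant0$.*

*Proof.* Choose a solution $z$ of (3) whose support $R$ is minimal. Let $W=\{i\in I:(Mz)_i<0\}$, and consider the system

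$$(Mx)_{I\setminus W}>0,\qquad x_{I\setminus R}\leqslant0,\qquad x_J\geqslant0.\tag{6}$$

It is solvable because (4) is. If $x$ solves (6), then $x-\lambda z$ solves (4) for large $\lambda$. An index $k\notin R$ with $x_k=0$ could therefore be removed from the obstruction. Hence

$$\text{no solution of (6) has a zero component outside }R.\tag{7}$$

We first show that $z$ can be chosen with $W=\varnothing$. Any vector $v$ with $(Mv)_{I\setminus W}=0$ vanishes outside $R$. Otherwise we could move a solution of (6) along $v$ or $-v$ until a component outside $R$ first became zero, contrary to (7).

Thus, on the rows $I\setminus W$, the columns outside $R$ are linearly independent modulo the span of the columns in $R$. Counting dimensions,

$$\operatorname{rank}M_{I\setminus W,R}+|I|-|R|+|J|\leqslant|I|-|W|.$$

Restoring the rows in $W$ gives $\operatorname{rank}M_{IR}\leqslant|R|-|J|$. So the vectors $v$ supported in $R$ with $(Mv)_I=0$ form a space of dimension at least $|J|\geqslant1$. On this space the map $v\mapsto(Mv)_J$ either has a nontrivial kernel or is onto. In both cases the space contains some $v\neq0$ with $(Mv)_J\geqslant0$.

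If $v\geqslant0$, it solves (3) and has support $R$, and we replace $z$ by $v$. If $v$ is a negative multiple of $z$, then $W$ was already empty. In any other case, take the largest $t$ with $z+tv\geqslant0$. The vector $z+tv$ solves (3) and has smaller support than $z$, which is impossible. We may therefore assume $(Mz)_I=0$, and (7) holds with $W=\varnothing$.

For (a), subtract a multiple of $z$ from $x$ to make $x$ negative on $R$. This changes neither $x_J$ nor $(Mx)_I$. The sets $I'=\{i:x_i<0\}$ and $J'=\{i:x_i>0\}$ form an obstruction, because $R\subseteq I'\subseteq I$, $(Mz)_I=0$, and $Mz\geqslant0$. By minimality $x$ has no zero component.

For (b), suppose such a $v$ exists. If $v$ has a positive component in $I\setminus R$, add multiples of $v$ to a solution of (6) until a component in $I\setminus R$ first vanishes. This contradicts (7), so $v$ is supported in $R$.

Now take the largest $t>0$ with $z-tv\geqslant0$. The vector $M(z-tv)$ is nonpositive on $I$, and it is nonnegative and nonzero on $J$. Thus $z-tv$ solves (3) with smaller support than $z$, a contradiction. ∎

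*From existence to the algorithm*

THEOREM 2. *For a semimonotone matrix $M$, the following are equivalent.*

(a) *$M$ is unobstructed.*

(b) *For every nonnegative diagonal matrix $D$, Lemke's method processes every principal submatrix of $M+D$.*

(c) *For every nonnegative diagonal matrix $D$, the matrix $M+D$ is completely $Q_0$.*

*Proof.* An obstruction for a principal submatrix of $M+D$ is an obstruction for $M$, with the same $z$ and $x$. So (a) implies (b) by Theorem 1. Clearly (b) implies (c).

Assume (c), and suppose there is an obstruction. Choose one with the fewest indices, say $(I,J)$, and restrict $M$ to $I\cup J$. Let $x$ solve (4). The set $J$ is nonempty, since otherwise $-x$ would violate semimonotonicity.

Let $D$ have diagonal entries $t\geqslant0$ on $J$ and zero on $I$. Define

$$q_I=-M_{IJ}x_J,\qquad q_J=\Lambda e.$$

For all large $\Lambda$, the vector $(0,x_J)$ is feasible for $(q,M+D)$. That problem therefore has a solution $z$. The vector $x'=z+(x_I,0)$ satisfies $x'_J=z_J\geqslant0$ and $(Mx')_I\geqslant(Mx)_I>0$. By Lemma 1(a), $z_J>0$. Consequently

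$$(Mz)_I\geqslant-q_I,\qquad (Mz)_J=-\Lambda e-tz_J.\tag{8}$$

By Lemma 1(b), the maximum of $-eM_{JI}v$ subject to $v\geqslant0$, $M_{II}v\geqslant0$, $M_{JI}v\leqslant0$ is zero. Linear programming duality gives $\omega\geqslant0$ and $\pi\geqslant e$ with

$$\omega M_{II}-\pi M_{JI}\leqslant0.$$

These vectors depend only on $M$. Applying them to (8), we obtain

$$-\omega q_I+\Lambda\,\pi e+t\,\pi z_J\leqslant(\omega M_{IJ}-\pi M_{JJ})z_J.$$

This is impossible once $t\pi\geqslant\omega M_{IJ}-\pi M_{JJ}$ and $\Lambda\,\pi e>\omega q_I$. ∎

COROLLARY. *The unobstructed matrices form the largest class of $Q_0$-matrices having properties* (i)–(iii). *Every class of $Q_0$-matrices with these properties is processed by Lemke's method.*

*Proof.* A violation of semimonotonicity gives an obstruction with $J=\varnothing$, so unobstructed matrices are semimonotone. The rest is contained in Theorem 2 and its proof. ∎

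An existence theorem for such a class is therefore constructive, however it was proved. The row sufficient matrices [4] are another example of such a class.

For copositive matrices the diagonal term can be omitted.

THEOREM 3. *For a copositive matrix $M$, the following are equivalent: $M$ is completely $Q_0$; $M$ is unobstructed; Lemke's method processes every principal submatrix of $M$.*

*Proof.* Only the passage from the first statement to the second remains. Copositive matrices are semimonotone, so we may repeat the preceding proof as far as (8), with $t=0$.

Let $\Lambda\to\infty$ along a sequence on which the solutions have one fixed support, necessarily containing $J$. The vectors $q/\Lambda$ lie in one complementary cone, which is finitely generated and hence closed. Their limit $(0,e)$ lies in the same cone. So there is $v\geqslant0$ with

$$(Mv)_J=-e,\qquad (Mv)_I\geqslant0,\qquad v_i(Mv)_i=0\quad(i\in I).$$

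Now $0\leqslant vMv=-ev_J$, whence $v_J=0$. This contradicts Lemma 1(b). ∎

The same proof applies whenever $v\geqslant0$ and $v_i(Mv)_i\leqslant0$ for all $i$ force all these products to vanish. We do not claim that $D$ can be omitted for every semimonotone matrix.

COROLLARY. *Recognition of rational unobstructed matrices is* coNP*-complete. The hardness holds for copositive matrices, where the property coincides with being completely $Q_0$.*

*Proof.* A proposed obstruction is checked by two linear programs. For hardness, take a subset-sum instance $c\xi=c_0$, $\xi\in\{0,1\}^n$. Let $M$ be the symmetric matrix of the copositive form

$$\sum_j(\xi_j+\xi_j'-t)^2+(c\xi-c_0t)^2+2\sum_j\xi_j\xi_j'.$$

If the instance has no solution, $M$ is strictly copositive and (3) is unsolvable.

Otherwise a solution gives a zero $z=(\xi,e-\xi,1)$ of the form. Let $I$ be its support and let $J=\{k\}$ with $k\notin I$. Then $(Mz)_I=0$ and $(Mz)_k=1$. A vector $y$ satisfying (5) has $yM_{II}=0$, because $yM_{II}z_I=0$ and $z_I>0$. It is thus a zero of the form and a positive multiple of $z_I$. But then $yM_{IJ}>0$. So $(I,J)$ is an obstruction. ∎

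## 3. TWO HARD RECOGNITION PROBLEMS

We now drop the hypotheses of Theorem 3 one at a time, first copositivity and then heredity.

*Example 2.* The matrix $\begin{pmatrix}-1&2\\2&-1\end{pmatrix}$ has a positive inverse, so it is a $Q$-matrix. It is also completely $Q_0$. Yet for $q=(-1,-2)$ and $d=e$, Lemke's method ends on the ray $z_0=2+z_2$, $w_1=1+3z_2$.

The properties $Q$, $Q_0$, and completely $Q_0$ all belong to $\Pi_2^p$. Indeed, the cone of feasible $q$ and the complementary cones are described by homogeneous inequalities of polynomial bit length. Feasibility and solvability are constant on each cell of the resulting hyperplane arrangement, and each nonempty cell contains a rational point of polynomial length [17, Chapter 10]. One can therefore quantify universally over short vectors $q$ and principal submatrices, and existentially over solutions or Farkas certificates.

For hardness we use the $\Pi_2^p$-complete problem [18] of deciding a sentence

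$$\Phi:\qquad\forall\xi\in\{0,1\}^m\ \ \exists\eta\in\{0,1\}^n\quad\varphi(\xi,\eta).$$

Here $n\geqslant1$, and $\varphi$ is a conjunction of $r\geqslant1$ clauses of at most three literals.

Surjectivity of ReLU networks is known to be hard for the same class [19]. In that problem the constants inside the network are given. In ours every constant is a component of $q$ and is chosen adversarially, and the matrix must in addition have a prescribed structure. See [9, 10, 11] for other work on recognizing solvability properties.

*A network with arbitrary offsets*

Put

$$\gamma=\frac1{560r},\qquad\varepsilon=\frac{\gamma}{5n},\qquad B=37n,\qquad\delta=\frac{\varepsilon}{100B}.$$

Given an *input* $s=(s_1,s_2,s_3)\geqslant0$, consider the *gates*

$$\begin{aligned}
a_i&=(s_3+\beta)^+, &&i=1,\dots,m,\\
b_j&=(s_1+s_3-17b_j'+\beta)^+,\quad b_j'=(s_2+s_3-17b_j+\beta)^+, &&j=1,\dots,n,\\
c_l&=(s_3/3-L_l+\beta)^+, &&l=1,\dots,r.
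\end{aligned}\tag{9}$$

Each gate has its own *offset* $\beta$. The literals $\xi_i,\neg\xi_i,\eta_j,\neg\eta_j$ have the respective *values* $a_i,\ s_3-a_i,\ b_j,\ b_j'$, and $L_l$ is the sum of the values of the literals in clause $l$.

An equation $\mu=(\ell+\beta)^+$ says that $\mu$ and $\mu-\ell-\beta$ are nonnegative and complementary. Thus each gate is one row of a complementarity problem. Deleting that row and its column amounts to taking $\beta=-\infty$, which we allow.

A solution of (9) is a *state*. Its *outputs* are

$$\begin{gathered}
h_1=(n-\gamma)s_1-\sum_j(b_j+17b_j'),\qquad h_2=(n-\gamma)s_2-\sum_j(b_j'+17b_j),\\
h_3=3\gamma s_3-28\gamma\sum_lc_l.
\end{gathered}$$

The first two outputs detect offsets that could prevent a pair $(b_j,b_j')$ from taking both truth values. The third evaluates $\varphi$.

LEMMA 2. (a) *For any offsets there is a "rest state" at input zero with the following property, where $\Delta$ denotes change from rest. Every input $s$ has a state with $|\Delta h_i|\leqslant B|s|$ for $i=1,2,3$. We call such a state regular.*

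(b) *If $\Phi$ is true, then for any offsets and any inputs with $|s^i-e^i|\leqslant\varepsilon$ $(i=1,2,3)$, there are regular states at these inputs such that $\sum_i\Delta h_i(s^i)\geqslant0$.*

(c) *Fix $\xi$. Give $a_i$ the offset $-2$ when $\xi_i=0$, and let all other offsets be zero. Then every state has $|h_i|\leqslant B|s|$. If $|s-e^i|\leqslant\varepsilon$ and $h_i>-\gamma/2$, then $i=3$ and $\varphi(\xi,\eta)$ holds, where $\eta_j=1$ exactly when $b_j\geqslant b_j'$.*

*Proof.* (a) Consider one pair $(b,b')$, with offsets $\beta,\beta'$. We assume $\beta\geqslant\beta'$, the other case being symmetric under exchange of the indices 1 and 2. Write $\alpha=s_1+s_3+\beta$ and $\alpha'=s_2+s_3+\beta'$. The *default* choice is

$$(b,b')=(\alpha^+,0)\ \text{ if }\alpha'\leqslant17\alpha^+,\qquad (b,b')=(0,\alpha')\ \text{ otherwise.}$$

It satisfies (9). At $s=0$ it gives $(\beta^+,0)$, which we take as rest.

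In the second case, $17\beta^+<\alpha'\leqslant\beta^++|s|$, so $\beta^+<|s|/16$. Also $0\leqslant\Delta a_i\leqslant s_3$. Hence every literal value changes by an amount in $[-|s|/16,\ 2|s|]$, and

$$-6|s|\leqslant\Delta c_l\leqslant(\tfrac13+\tfrac3{16})|s|.$$

These bounds imply regularity.

(b) Use default states at $s^1$ and $s^2$. At $s^1$ the first case applies, and $\Delta(b+17b')\leqslant1+\varepsilon$. At $s^2$ the quantity $\Delta(b'+17b)$ is at most $17\varepsilon$ in the first case, and at most $1+\varepsilon+\beta'-17\beta^+$ in the second. The two contributions of a pair therefore total at most $2+2\varepsilon$. They total at most $2+2\varepsilon-\frac1{20}$ if one of its offsets lies outside $[-\frac1{20},\frac1{20}]$.

If some pair has such an offset, use the default state at $s^3$ too. Then $28\gamma\sum_l\Delta c_l\leqslant28\gamma r=\frac1{20}$.

Otherwise, at $s^3$ every pair has $\alpha,\alpha'\in[0.9,1.1]$, so both $(\alpha,0)$ and $(0,\alpha')$ are available. Put $\xi_i=1$ exactly when $\Delta a_i\geqslant s_3/2$. Choose $\eta$ satisfying $\varphi(\xi,\eta)$, and set the pairs accordingly. The bounds in (a) still hold. Each true literal gains at least $s_3/2$, and each false literal loses at most $\frac1{20}$. Hence $\Delta L_l\geqslant s_3/2-\frac1{10}\geqslant s_3/3$, and $\Delta c_l\leqslant0$ for every $l$.

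In both cases,

$$\sum_i\Delta h_i(s^i)\geqslant(2n+\gamma)(1-\varepsilon)-2n(1+\varepsilon)\geqslant0.$$

(c) All literal values lie in $[0,|s|]$, and $c_l\leqslant s_3/3$. This gives the bound on $|h_i|$. If $|s-e^1|\leqslant\varepsilon$, then $b_j+17b_j'\geqslant1-\varepsilon$, so $h_1\leqslant2n\varepsilon-\gamma<-\gamma/2$. The case $i=2$ is the same.

Let $|s-e^3|\leqslant\varepsilon$. False universal literals have value zero. A false existential literal has value $\min(b_j,b_j')$. If this is positive, then $b_j+17b_j'=s_1+s_3$, so it is at most $(1+\varepsilon)/18$. A false clause would thus have $c_l\geqslant\frac16-\frac\varepsilon2\geqslant\frac17$, and then $h_3\leqslant3\gamma(1+\varepsilon)-4\gamma\leqslant-\gamma/2$. ∎

We drive the network by variables $u=(u_1,\dots,u_6)$, with input $s(u)=(u_1,u_3,u_5)$. Their indices are read modulo 6. Put $H_k=h_{k/2}$ for even $k$ and $H_k=0$ for odd $k$. Let $A$ be the matrix of order 6 with $A_{kk}=A_{k+1,k}=1$ and all other entries equal to 2. As in the game of rock, paper, scissors, a candidate solution near $e^k$ can be defeated only by the next index. The following lemma says that not all candidates are defeated.

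LEMMA 3. *Let $\Phi$ be true, and fix any offsets. Let numbers $g_k$ be given for $k$ in a nonempty set $K\subseteq\{1,\dots,6\}$. Call $k\in K$ leading if $g_k\geqslant\max_Kg-6\delta B$. Suppose each leading $k$ is assigned a vector $u^k\geqslant0$ with $|u^k-e^k|\leqslant\varepsilon$. Then for some leading $k$ and some regular state at $s(u^k)$, either $k+1\notin K$ or*

$$g_{k+1}\leqslant g_k+\delta\Delta H_{k+1}.\tag{10}$$

*Proof.* Suppose not, and go round the cycle starting from a maximizer of $g$. A step from an odd index lowers $g$ by at most $2\delta B$, and a step from an even index does not lower it. So all six indices belong to $K$ and are leading. At $s(u^1),s(u^3),s(u^5)$ use the states of Lemma 2(b). Adding the six negations of (10) gives $0>\delta\sum_i\Delta h_i\geqslant0$. ∎

*Heredity without copositivity*

THEOREM 4. *Recognition of rational completely $Q_0$ matrices is $\Pi_2^p$-complete.*

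*Proof.* Let $M$ be the matrix of the problem consisting of the gates (9), with input $s(u)$, and the rows

$$\begin{aligned}
w_0&=-g_0-u_0+\tfrac{11}{10}\,eu,\\
w_k&=-g_k-u_0+(Au)_k+\delta H_k,\qquad k=1,\dots,6,
\end{aligned}$$

complementary to $u_0,u_1,\dots,u_6$. The components of $-q$ are the numbers $g_k$ and the offsets.

*Suppose $\Phi$ is true.* Take any principal submatrix and any $q$. Let $K$ be the set of retained indices among $1,\dots,6$. If $K$ is empty, the problem splits into gates, which are solvable by Lemma 2(a), and possibly the row $w_0=-g_0-u_0$, which is solvable when feasible.

Let $K$ be nonempty. Absorb the rest value of $\delta H_k$ into $g_k$, so that $\Delta H_k$ replaces $H_k$. If no retained $g_k$ is positive, including $g_0$, then $u_0=0$, $u=0$, and the rest state solve the problem. Otherwise put

$$t_k=\max\{g_k,\ 10(g_0-g_k)\},\qquad k\in K,$$

or $t_k=g_k$ if index 0 is deleted. This number is positive at a maximizer of $g$ on $K$. Rescale $q$ to make it equal to 1 there. Every leading $k$ then has $|t_k-1|\leqslant60\delta B\leqslant\varepsilon$.

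For leading $k$, consider $u=t_ke^k$ and $u_0=t_k-g_k$, together with a regular state. If index 0 is retained, $u_0$ and $w_0$ are nonnegative and complementary. For $l\in K$,

$$w_l=g_k-g_l+(A_{lk}-1)t_k+\delta\Delta H_l.$$

Here $w_k=0$, since either $H_k=0$ or $s(u)=0$. For $l\neq k,k+1$ we have $w_l\geqslant1-\varepsilon-8\delta B>0$. Lemma 3 supplies an index $k$ and a state for which row $k+1$ is absent or nonnegative. This is a solution, so $M$ is completely $Q_0$.

*Suppose $\Phi$ is false.* Choose $\xi$ having no satisfying extension, and use the offsets of Lemma 2(c). Put $g_0=\frac1{10}$, $g_1=g_3=g_5=0$, and $g_2=g_4=g_6=-\delta\gamma/4$. The point $u=e^2$, with all other variables zero, is feasible.

Assume there is a solution, and let $\sigma=eu$. From $w_0\geqslant0$ we get $\sigma\geqslant\frac1{11}$ and $u_0<\frac{11}{10}\sigma$. Write

$$w_k=(Au)_k-u_0+E_k,$$

where $E_k=0$ for odd $k$ and $E_k=\delta(\gamma/4+H_k)$ for even $k$. With $\zeta=2\delta B$, we have $|E_k|\leqslant\zeta\sigma$.

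If $u_j>0$, then $w_j=0$ gives

$$\sum_{l\neq j,j-1}u_l=(Au)_j-\sigma<(\tfrac1{10}+\zeta)\sigma<\sigma/6.$$

So if $u_k$ is a largest component of $u$, the support of $u$ lies in $\{k,k+1\}$. Therefore

$$0\leqslant w_{k+1}-w_k=E_{k+1}-E_k-u_{k+1}.\tag{11}$$

If $k$ is even, then $|s(u)|=u_{k+1}$ and $E_k\geqslant\delta\gamma/4-\delta Bu_{k+1}$. This contradicts (11).

If $k$ is odd, (11) gives $u_{k+1}\leqslant\zeta\sigma$ and $H_{k+1}\geqslant-\gamma/4$. Also $u_0=\sigma+u_{k+1}>0$, so $w_0=0$, which says $\sigma-1=10u_{k+1}$. Thus $\sigma\leqslant2$ and $|u-e^k|\leqslant12\zeta\sigma\leqslant\varepsilon$. Lemma 2(c) now yields a satisfying extension of $\xi$, a contradiction. Hence $M$ is not a $Q_0$-matrix. ∎

*Copositivity without heredity*

Pang [16] characterized the $Q$-matrices within Eaves' class, which includes the copositive-plus matrices. Murthy, Parthasarathy, and Ravindran [15] showed that a copositive $Q$-matrix can behave differently, in that $(0,M)$ can have nonzero solutions. The next construction exploits that phenomenon.

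THEOREM 5. *From $\Phi$ one can construct in polynomial time a rational copositive matrix which is a $Q$-matrix if $\Phi$ is true, and is not a $Q_0$-matrix if $\Phi$ is false. Thus recognition of either property is $\Pi_2^p$-hard on copositive matrices.*

*Proof.* Introduce variables $z_1,\dots,z_6$. To the network (9), with input $s=s(u)$, add the gates

$$u_k=\Big(z_k-2\sum_{l\neq k}z_l+\beta_k\Big)^+\quad(k=1,\dots,6),\qquad v_i=(h_i-B\,es+\beta)^+\quad(i=1,2,3).$$

Put $\tilde h_i=v_i+B\,es$, and define $\tilde H_k$ from $\tilde h$ as $H_k$ was defined from $h$. The row complementary to $z_k$ is

$$w_k=-g_k+(Au)_k+\delta\tilde H_k.$$

In a regular state the argument of $v_i$ does not exceed its rest value. Hence $\Delta h_i\leqslant\Delta\tilde h_i\leqslant B|s|$. In particular $|\Delta\tilde h_i|\leqslant B|s|$, and Lemma 3 holds with $\tilde H$ in place of $H$.

*Copositivity.* Arrange the gates in layers $0,1,2,3$, namely $u$; then $a,b,b'$; then $c$; then $v$. Their submatrix is block triangular, and its diagonal blocks are nonnegative with unit diagonal. Let $C$ bound the absolute values of the entries, and put $\tau=1/(pC)$, where $p$ is the order of the matrix. Multiply the rows of layer $j$ by $\tau^{2j}$. This does not affect the properties $Q$ and $Q_0$.

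For nonnegative variables, let $\hat\mu$ be the vector of gate variables with layer $j$ multiplied by $\tau^j$. Terms within layers contribute at least $\sum\hat\mu_i^2$ to the quadratic form. Terms between layers have total absolute value at most $\tau C|\hat\mu|^2\leqslant\sum\hat\mu_i^2$. Among the terms involving $z$, the only negative ones are $-u_kz_k$, and these are cancelled by $z_kA_{kk}u_k$. So the scaled matrix is copositive. We continue to work with the unscaled rows.

*Suppose $\Phi$ is true.* Take any $q$, and absorb the rest value of $\delta\tilde H_k$ into $g_k$. At $z=0$ we have $u=u^0:=(\beta_k^+)$. Let $\nu=eu^0$. If $\max g\leqslant(1-\delta B)\nu$, then $z=0$ and a regular state solve the problem. Otherwise rescale so that $\max g=1$, whence $\nu\leqslant1+2\delta B$.

For each leading $k$, put $\nu_k=\nu-u_k^0$ and form a candidate as follows.

* If $g_k\geqslant u_k^0+\nu_k/2$, take $z=(g_k-\beta_k)e^k$. Then $z_k\geqslant\nu_k/2$, so $u=g_ke^k$. In any regular state, $w_k=0$.
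* Otherwise take $z=0$ and $u=u^0$. Now $g_k<\nu-\nu_k/2$, so $\nu_k\leqslant16\delta B$ and $|u-e^k|\leqslant38\delta B$. In any regular state $|\Delta\tilde H_k|\leqslant B\nu_k$, and so $w_k\geqslant\nu-\delta B\nu_k-g_k>0$.

In both cases $|u-e^k|\leqslant\varepsilon$ and $eu\geqslant g_k$. For $l\neq k,k+1$ we have $w_l\geqslant2(1-\varepsilon)-2\delta B-1>0$, while

$$w_{k+1}\geqslant g_k-g_{k+1}+\delta\Delta\tilde H_{k+1}.$$

By Lemma 3, one of the candidates is a solution.

*Suppose $\Phi$ is false.* Use the offsets of Lemma 2(c) for a $\xi$ with no satisfying extension. Give the gates $u_k$ offset zero and the gates $v_i$ offset $4B$. Then $\tilde h_i=h_i+4B$ whenever $|s|\leqslant1$. Put $g_k=1$ for odd $k$, and $g_k=1+\delta(4B-\gamma/4)$ for even $k$. The point $u=2e^2$, $v=4Be$, with all other variables zero, is feasible.

In a solution, $u\neq0$ because $w_1\geqslant0$. If $u_k>0$, then $z_k>2\sum_{l\neq k}z_l$. So exactly one $u_k$ is positive, and $w_k=0$ for that $k$.

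If $k$ is even, then $s=0$ and $u_k=1-\delta\gamma/4$, which gives $w_{k+1}<0$. If $k$ is odd, then $u=e^k$ and $w_{k+1}=\delta(H_{k+1}+\gamma/4)$, which is negative by Lemma 2(c). There is therefore no solution. ∎

COROLLARY. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves* (1), (2) *for all rational $q$ and all rational copositive $Q$-matrices. The same holds for feasible problems with completely $Q_0$ matrices.*

*Proof.* Take $m=0$. If $\varphi$ is satisfiable, the matrices of Theorems 4 and 5 belong to the respective classes. Use the feasible vector $q$ defined in the last part of each proof. The argument given there shows that every solution yields, through Lemma 2(c), a satisfying assignment. Running the algorithm for its time bound and checking the result would decide satisfiability. ∎
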